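\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[algoruled,lined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Fset}{\mathcal X}

\begin{document}

\title{Contextual Inverse Optimization:\\ A Short Proof of the Online Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit online contextual inverse optimization, in which a decision-maker minimizes an unknown linear cost in dimension $d$ and is only told, at the end of each period, which action was optimal. Besbes, Fonseca and Lobel proved that a polynomial-time policy achieves regret $\mathcal O(d^4\ln T)$ over $T$ periods, whatever is initially known about the cost. We give a short, self-contained proof of this guarantee through a different policy: a perceptron whose steps are multiplied by the inverse Gram matrix of the feedback. The proof consists of two telescoping sums. It uses no volumes, determinants, eigenvalues or matrix square roots. It yields regret at most $8d$ for every horizon, with $\mathcal O(d^2)$ arithmetic operations per period.
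\end{abstract}

\section{Introduction}\label{sec:intro}

Most models of sequential decision-making let the learner see how well its decisions turned out. In many applications the learner is instead shown what it should have done. Consider a planning system that proposes delivery routes, which an experienced dispatcher later reviews. The system sees the route the dispatcher prefers. It sees neither how the dispatcher weighs time against fuel nor how costly its own proposal was.

\citet{BFL} formalize such situations as contextual inverse optimization. In each period the decision-maker faces a new optimization problem, whose objective depends linearly on an unknown vector $c^\star\in\mathbb R^d$. The decision-maker acts and then observes an optimal action. The regret is the total suboptimality of the actions taken, measured under $c^\star$. The main result of that paper, its Theorem~4, is that a policy running in time polynomial in $d$ and $T$ has worst-case regret $\mathcal O(d^4\ln T)$ for every initial knowledge set. Later work has improved both the bound and its proof. Here we ask how little is needed to prove the result.

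\subsection{Main contributions}

We show in Theorem~\ref{thm:main} that a deterministic policy, \texttt{GramPerceptron}, has regret at most $8d$ for every horizon and every initial knowledge set. In each period it solves one forward problem and performs $\mathcal O(d^2)$ arithmetic operations. This contains the guarantee of \citet{BFL}, under the same assumptions. Like the later proofs reviewed below, ours obtains the guarantee with its own policy, and makes no claim about the \texttt{ProjectedCones} policy of that paper.

Our contribution is the proof, since the rate is already known. Let $\delta_t$ be the difference between the features of the chosen action and those of the optimal one, so that the regret in period $t$ is $\delta_t'c^\star\ge0$. The policy maintains a vector $v_t$. A first telescoping sum shows that $\|v_t\|\le1/4$ at all times (Lemma~\ref{lem:bounded}). A second gives the identity
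\[
\sum_{t=1}^T\bigl(1+\delta_t'(v_t-v_{T+1})\bigr)\,\delta_t\;=\;16d\,v_{T+1}
\]
(Lemma~\ref{lem:identity}). Every coefficient on the left is at least $1/2$, and the right side has norm at most $4d$. Taking the inner product with $c^\star$ gives the theorem.

\medskip
\textbf{Structure of the paper.} After discussing earlier work, we recall the model in Section~\ref{sec:model} and explain the idea in Section~\ref{sec:intuition}. Section~\ref{sec:general} gives the policy and its guarantee, and compares the argument with the shortest earlier ones. Section~\ref{sec:conclusion} concludes. Complete proofs, which rely on no outside result, are in Appendix~\ref{app:proofs}.

\subsection{Related Literature}\label{sec:lit}

\citet{BPS} obtained regret $\mathcal O(\sqrt T)$ for online inverse optimization through online learning. The first logarithmic bounds came from geometry. \citet{BFL} enclose projections of the knowledge set in ellipsoidal cones, within a growing sequence of subspaces. \citet{Gollapudi} reach $\mathcal O(d\ln T)$ by a volume argument for the centroid of an enlarged knowledge set. \citet{STBO} obtain that rate with the online Newton step, and \citet{SakaueA} obtains it with a second-order perceptron in the style of \citet{CCG}.

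More recent work gives bounds that are polynomial in $d$ and free of $T$. \citet{Cai} prove an $\mathcal O(d)$ bound for an efficient variable-metric method.\footnote{They credit the first $\mathcal O(d)$ bound, for an inefficient rule, to \citet{Dewasurendra}. \citet{Zhou} reports that arXiv has since withdrawn that preprint.} The optimal order is $\sqrt d$. The lower bound is due to \citet{STBO} and the first matching upper bound to \citet{SakaueB}. Efficient policies of this order, with longer analyses, are given by \citet{Gupta}, \citet{SakaueC} and \citet{Zhou}. The simplest earlier proofs we know of the guarantee of \citet{BFL} are those of \citet{SakaueA} and \citet{Cai}, and these two papers are the closest to ours.

Several of our ingredients are borrowed. Bounding an iterate whose steps never make an acute angle with it is the perceptron argument of \citet{Novikoff}, which \citet{SJ} applied to feedback of the present kind. The Gram matrix of the feedback, and its use together with this sign condition, are as in \citet{SakaueA}. Removing $\ln T$ in this problem with a bounded trace potential is the idea of \citet{Cai}, who use the trace of an inverse square root. The trace of the inverse, which we use, is a known potential \citep[Lemma~6]{WZZ}, and it also appears in \citet{Gupta}. The analysis of \citet{Gupta} likewise weights each period's loss by a factor that depends on the later displacement of the iterate; they control that factor by revoking metric updates. To our knowledge, what is new here is the policy \eqref{eq:policy} and the observation that, for this policy, a Euclidean bound on the iterate alone bounds the regret.

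\section{Problem formulation}\label{sec:model}

We use the online model and the notation of \citet{BFL}. A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and $S^d$ is the unit sphere of $\mathbb R^d$, where $d\ge2$. Let $\mathcal B$ be the family of nonempty compact subsets of $\mathbb R^n$ of diameter at most $1$. Let $\mathcal F$ be the family of $1$-Lipschitz maps from $\mathbb R^n$ to $\mathbb R^d$. For $c\in\mathbb R^d$, $\Fset\in\mathcal B$ and $f\in\mathcal F$, the \emph{forward problem} has the nonempty solution set
\[
\psi(c,\Fset,f)=\argmin_{x\in\Fset}f(x)'c .
\]

Nature fixes a cost vector $c^\star$ in a known \emph{initial knowledge set} $C_0\subseteq S^d$. In period $t=1,\dots,T$, the decision-maker is shown $\Fset_t\in\mathcal B$ and $f_t\in\mathcal F$, and picks $x_t^\pi\in\Fset_t$ according to a non-anticipatory policy $\pi$. An action $x_t^\star\in\psi(c^\star,\Fset_t,f_t)$ is then revealed. Costs are never observed. The regret and the worst-case regret are
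\[
\mathcal R_T^\pi=\sum_{t=1}^T\bigl(f_t(x_t^\pi)-f_t(x_t^\star)\bigr)'c^\star,
\qquad
\mathcal{WCR}_T^\pi(C_0)=\sup\,\mathcal R_T^\pi ,
\]
where the supremum is over $c^\star\in C_0$ and all admissible sequences $(\Fset_t,f_t,x_t^\star)_{t\le T}$. Our bound holds along every such sequence, so nature may be adaptive and ties may be broken arbitrarily.

Since the forward problem has no assumed structure, solving it and evaluating $f_t$ are left out of the running time, as they are in \citet{BFL}.

\section{The Online Setting: First Observations and Intuition}\label{sec:intuition}

In this section we extract from the model the three inequalities that the proof uses. We then explain what a policy should aim for.

\subsection{Proxy Costs and Effective Differences}

Following \citet{BFL}, we let the decision-maker form a \emph{proxy cost} $c_t^\pi\in\mathbb R^d$ from past observations and play any $x_t^\pi\in\psi(c_t^\pi,\Fset_t,f_t)$.\footnote{They take proxy costs in $S^d$, which makes no difference. A nonzero proxy cost can be normalized without changing $\psi$. A zero one makes every action optimal, so it can be replaced by any unit vector.} We use their \emph{effective difference} without normalizing it:
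\[
\delta_t=f_t(x_t^\pi)-f_t(x_t^\star).
\]
Then $\mathcal R_T^\pi=\sum_{t=1}^T\delta_t'c^\star$, and in every period
\begin{equation}\label{eq:facts}
\|\delta_t\|\le1,\qquad \delta_t'c_t^\pi\le0,\qquad \delta_t'c^\star\ge0 .
\end{equation}
The first inequality holds because $\Fset_t\in\mathcal B$ and $f_t\in\mathcal F$. The second holds because $x_t^\pi$ is optimal for $c_t^\pi$, and the third because $x_t^\star$ is optimal for $c^\star$.

\subsection{Reweighting the Periods}

The classical perceptron sets $v_1=0$ and $v_{t+1}=v_t+\delta_t$, and uses $c_t^\pi=v_t$. By \eqref{eq:facts}, each period adds at most $1$ to $\|v_t\|^2$, so the regret $v_{T+1}'c^\star$ is at most $\sqrt T$. This argument works by making $\sum_t\delta_t$ short, which is more than we need. The terms $\delta_t'c^\star$ are nonnegative, so it is enough that $\sum_t w_t\delta_t$ be short for \emph{some} weights $w_t\ge1/2$. The weights may be chosen in hindsight, and the policy never has to compute them.

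\section{The Online Setting: The Policy and Its Regret}\label{sec:general}

We keep the perceptron, but multiply both its steps and its proxy cost by the inverse of a regularized Gram matrix. Starting from $A_1=16d\,I_d$ and $v_1=0$, let
\begin{equation}\label{eq:policy}
c_t^\pi=A_t^{-1}v_t,\qquad
A_{t+1}=A_t+\delta_t\delta_t',\qquad
v_{t+1}=v_t+A_{t+1}^{-1}\delta_t .
\end{equation}
Every $A_t$ is symmetric and positive definite. The policy, written out in Algorithm~\ref{alg:main}, needs neither $T$ nor $C_0$.

\begin{algorithm}[ht]
\caption{\texttt{GramPerceptron}}\label{alg:main}
\SetKwInOut{Input}{input}
\Input{dimension $d$.}
$A_1\leftarrow16d\,I_d$ and $v_1\leftarrow0$\;
\For{$t=1,2,\dots$}{
  Set $c_t^\pi\leftarrow A_t^{-1}v_t$ and play any $x_t^\pi\in\psi(c_t^\pi,\Fset_t,f_t)$\;
  Receive $x_t^\star$ and set $\delta_t\leftarrow f_t(x_t^\pi)-f_t(x_t^\star)$\;
  $A_{t+1}\leftarrow A_t+\delta_t\delta_t'$ and $v_{t+1}\leftarrow v_t+A_{t+1}^{-1}\delta_t$\;
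}
\end{algorithm}

\noindent\textbf{The Iterates.} The proxy cost is chosen so that, as in the perceptron, a step never makes an acute angle with $v_t$. The difference is that the squared length of a step is now at most the decrease in $\tr A_t^{-1}$, and this trace starts at $1/16$.

\begin{lemma}[Bounded iterates]\label{lem:bounded}
Under \emph{\texttt{GramPerceptron}}, $\|v_t\|\le1/4$ for every $t\ge1$.
\end{lemma}

\noindent\textbf{The Weights.} In period $t$, the product $A_tv_t$ changes by a multiple of $\delta_t$. Adding up these changes produces the weights sought in Section~\ref{sec:intuition}.

\begin{lemma}[Reweighting identity]\label{lem:identity}
Under \emph{\texttt{GramPerceptron}}, for every $T\ge1$,
\[
\sum_{t=1}^Tw_t\,\delta_t=16d\,v_{T+1},
\qquad\text{where }\ w_t=1+\delta_t'(v_t-v_{T+1}).
\]
\end{lemma}

Neither lemma involves $c^\star$. Lemma~\ref{lem:bounded} controls both sides of the identity: it keeps the weights above $1/2$ and it makes the weighted sum short. This gives the main result.

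\begin{theorem}[Regret for any initial knowledge set]\label{thm:main}
For every $C_0\subseteq S^d$ and every $T\ge1$, the \emph{\texttt{GramPerceptron}} policy $\pi$ satisfies
\[
\mathcal{WCR}_T^\pi(C_0)\le8d .
\]
In each period, the policy solves one forward problem and performs $\mathcal O(d^2)$ arithmetic operations.
\end{theorem}

For $d,T\ge2$ we have $8d\le2d^4\ln T$. Theorem~\ref{thm:main} therefore gives both the regret bound and the polynomial running time in Theorem~4 of \citet{BFL}. It also gives the bounds in their Theorem~3, so pointed knowledge sets need no separate treatment.

\paragraph{Remark on the earlier analyses.} The two shortest earlier proofs share with ours the sign conditions in \eqref{eq:facts} and the Sherman--Morrison formula for a rank-one update of an inverse. They differ in what else they need.

In our notation, \citet{SakaueA} uses the proxy cost $A_t^{-1}s_t$, where $s_t=\sum_{i<t}\delta_i$. Specialized to this model, the proof first bounds $s_{T+1}'A_{T+1}^{-1}s_{T+1}$ by $\sum_t\delta_t'A_{t+1}^{-1}\delta_t$, a step comparable to Lemma~\ref{lem:bounded}. It then bounds this sum by a log-determinant (the elliptical potential lemma), and bounds the determinant through its eigenvalues. Finally, it applies Cauchy--Schwarz in the norm of $A_{T+1}$, bounds the squared per-period regrets by the regret itself, and solves a quadratic inequality. Here Lemma~\ref{lem:identity} and one inner product replace everything after the first step. No logarithm appears because the sum we meet is $\sum_t\delta_t'A_{t+1}^{-2}\delta_t$, which is at most $\tr A_1^{-1}$.

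\citet{Cai} normalize each update of a metric $H_t$ by the dual length of the feedback, and use the potential $\tr H_t^{-1/2}$. To bound its decrease they need the spectral theorem, Klein's trace inequality and Jensen's inequality. They also prove a contraction lemma for the $H_t$-distance to $c^\star$, whose hypothesis is verified by a separate induction. In our proof the decrease of the potential is the trace of an explicit rank-one matrix, and no distance to $c^\star$ is tracked.

\section{Conclusion and further directions}\label{sec:conclusion}

We have shown that the guarantee of \citet{BFL}, in a form that does not depend on the horizon, follows from the perceptron argument and one identity. The bound $8d$ exceeds the optimal order by a factor of $\sqrt d$, and the proof shows where this factor is lost. With $A_1=\lambda I_d$, the same computation gives $\|v_t\|\le\sqrt{d/\lambda}$ and $\|\sum_tw_t\delta_t\|\le\sqrt{\lambda d}$. We take $\lambda$ of order $d$ only to keep the weights away from zero. It would be interesting to find an equally simple policy that does so with constant $\lambda$, since this would give a comparably short proof of the optimal rate.

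\begin{thebibliography}{99}

\bibitem[B\"armann et~al.(2017)]{BPS}
A.~B\"armann, S.~Pokutta, and O.~Schneider.
Emulating the expert: Inverse optimization through online learning.
In \emph{International Conference on Machine Learning}, pages 400--410, 2017.

\bibitem[Besbes et~al.(2025)]{BFL}
O.~Besbes, Y.~Fonseca, and I.~Lobel.
Contextual inverse optimization: Offline and online learning.
\emph{Operations Research}, 73(1):424--443, 2025. First posted in 2021 as arXiv:2106.14015.

\bibitem[Cai et~al.(2026)]{Cai}
Y.~Cai, A.~Gupta, V.~Gupta, G.~Guruganesh, Y.~Jiang, C.~Liaw, A.~Mehta, R.~Paes~Leme, G.~Velegkas, and D.~Wang.
Efficient online inverse optimization with $O(d)$ regret.
arXiv:2609.13440, 2026.

\bibitem[Cesa-Bianchi et~al.(2005)]{CCG}
N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile.
A second-order perceptron algorithm.
\emph{SIAM Journal on Computing}, 34(3):640--668, 2005.

\bibitem[Dewasurendra(2026)]{Dewasurendra}
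P.~Dewasurendra.
Multiscale reward hedging from correct demonstrations.
arXiv:2608.06825v1, 2026.

\bibitem[Gollapudi et~al.(2021)]{Gollapudi}
S.~Gollapudi, G.~Guruganesh, K.~Kollias, P.~Manurangsi, R.~Paes~Leme, and J.~Schneider.
Contextual recommendations and low-regret cutting-plane algorithms.
In \emph{Advances in Neural Information Processing Systems 34}, 2021.

\bibitem[Gupta et~al.(2026)]{Gupta}
A.~Gupta, G.~Guruganesh, H.~Lin, V.~Mirrokni, R.~Paes~Leme, and D.~P. Woodruff.
Optimal and efficient online inverse optimization.
arXiv:2610.08735, 2026.

\bibitem[Novikoff(1962)]{Novikoff}
A.~B.~J. Novikoff.
On convergence proofs on perceptrons.
In \emph{Symposium on the Mathematical Theory of Automata}, volume~12, pages 615--622, 1962.

\bibitem[Sakaue(2026a)]{SakaueA}
S.~Sakaue.
Simple projection-free algorithm for contextual recommendation with logarithmic regret and robustness.
arXiv:2603.20826, 2026a.

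\bibitem[Sakaue(2026b)]{SakaueB}
S.~Sakaue.
Tight regret bound for online inverse linear optimization via multiscale matrix weights.
arXiv:2609.26978, 2026b.

\bibitem[Sakaue(2026c)]{SakaueC}
S.~Sakaue.
Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization.
arXiv:2611.27572, 2026c.

\bibitem[Sakaue et~al.(2025)]{STBO}
S.~Sakaue, T.~Tsuchiya, H.~Bao, and T.~Oki.
Online inverse linear optimization: Efficient logarithmic-regret algorithm, robustness to suboptimality, and lower bound.
In \emph{Advances in Neural Information Processing Systems 38}, 2025.

\bibitem[Shivaswamy and Joachims(2012)]{SJ}
P.~Shivaswamy and T.~Joachims.
Online structured prediction via coactive learning.
In \emph{International Conference on Machine Learning}, 2012.

\bibitem[Wang et~al.(2025)]{WZZ}
Y.-H. Wang, P.~Zhao, and Z.-H. Zhou.
A simple, optimal and efficient algorithm for online exp-concave optimization.
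arXiv:2512.23190, 2025.

\bibitem[Zhou(2026)]{Zhou}
Z.~Zhou.
Online inverse linear optimization with optimal regret rates and quadratic overhead per round.
arXiv:2612.23967, 2026.

\end{thebibliography}

\appendix

\section{Appendix: Proofs}\label{app:proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:bounded}}]
Fix $t$. Let $u=A_{t+1}^{-1}\delta_t=v_{t+1}-v_t$ and $k=1+\delta_t'A_t^{-1}\delta_t\ge1$. Since $A_{t+1}A_t^{-1}\delta_t=k\delta_t$, we have
\begin{equation}\label{eq:rankone}
A_t^{-1}\delta_t=ku,
\qquad\text{and hence}\qquad
A_t^{-1}-A_{t+1}^{-1}=A_t^{-1}\delta_t\delta_t'A_{t+1}^{-1}=k\,uu' .
\end{equation}
The first equality and \eqref{eq:facts} give $k\,u'v_t=\delta_t'A_t^{-1}v_t=\delta_t'c_t^\pi\le0$. Therefore
\[
\|v_{t+1}\|^2-\|v_t\|^2
\;=\;2u'v_t+\|u\|^2
\;\le\;k\|u\|^2
\;=\;\tr A_t^{-1}-\tr A_{t+1}^{-1}.
\]
Summing over periods, and using $v_1=0$ and $\tr A_t^{-1}>0$, we get $\|v_t\|^2\le\tr A_1^{-1}=1/16$ for every $t$.
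\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:identity}}]
By \eqref{eq:policy},
\[
A_{t+1}v_{t+1}\;=\;A_{t+1}v_t+\delta_t\;=\;A_tv_t+(1+\delta_t'v_t)\,\delta_t .
\]
Summing over periods, and using $v_1=0$ and $A_{T+1}=16d\,I_d+\sum_{t=1}^T\delta_t\delta_t'$, we get
\[
\sum_{t=1}^T(1+\delta_t'v_t)\,\delta_t
\;=\;A_{T+1}v_{T+1}
\;=\;16d\,v_{T+1}+\sum_{t=1}^T(\delta_t'v_{T+1})\,\delta_t .
\]
Moving the last sum to the left gives the identity.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
We first bound the regret and then count operations.

\textbf{Step 1.} By Lemma~\ref{lem:bounded} and $\|\delta_t\|\le1$, the weights of Lemma~\ref{lem:identity} satisfy $w_t\ge1-\|v_t\|-\|v_{T+1}\|\ge1/2$. Since $\delta_t'c^\star\ge0$ and $\|c^\star\|=1$,
\[
\mathcal R_T^\pi
\;=\;\sum_{t=1}^T\delta_t'c^\star
\;\le\;2\sum_{t=1}^Tw_t\,\delta_t'c^\star
\;=\;32d\,v_{T+1}'c^\star
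\;\le\;32d\,\|v_{T+1}\|
\;\le\;8d .
\]

\textbf{Step 2.} The policy only needs to store $v_t$ and $A_t^{-1}$. By \eqref{eq:rankone}, it obtains $c_t^\pi$, $v_{t+1}$ and $A_{t+1}^{-1}$ from two matrix--vector products, one rank-one update and $\mathcal O(d)$ further operations. Apart from the forward problem, a period thus takes $\mathcal O(d^2)$ arithmetic operations.
\end{proof}

\end{document}
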